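# Estimating and Testing the Source Condition in Learning Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel independent error bounds of Smale and Zhou for Tikhonov regularization contain an unobserved factor, the source norm $\|L_K^{-r}f_\rho\|_\rho$. We study how well it can be estimated and tested when the marginal distribution, and hence $L_K$, is unknown. The outputs and the kernel are bounded, and a source condition of another, known order $s$ is assumed. All rates are worst case over kernels. For $0<r<s$, the minimax rate for estimating the squared source norm from $m$ examples is $m^{-\min\{1/2,\ 4(s-r)/(4s+1),\ 2(s-r)\}}$. For $0<s<r$, we find the minimax separation rate for testing the source condition, up to constants if $r\ge\frac14$ and up to a logarithmic factor otherwise. As an application, for $0<s<r\le1$, an $L^2$ error of order $m^{-r/(2r+1)}$ can be certified from the sample if and only if
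$$s\ge\max\Big\{\frac r2,\ \frac{2r}{2r+3},\ \frac{r}{1+2r+4r^2}\Big\}.$$
So the classical threshold $r/2$ for adaptive confidence balls fails exactly when $r<\frac12$. The upper bounds hold for every Mercer kernel. The lower bounds hold for the linear kernel in a dimension growing with the sample size.

*Key words and phrases:* Learning theory, Source condition, Integral operator, Minimax lower bound, Adaptive confidence set.

## 1. Introduction

One question runs through this paper:

*When an error bound rests on a quantity hidden from the learner, how much of the bound can the sample confirm?*

We ask it of the bounds of Smale and Zhou [15], and we work in their model. Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times[-1,1]$, with marginal $\rho_X$ and **regression function** $f_\rho(x)=E(y|x)$. The norm of $L^2_{\rho_X}$ is written $\|\cdot\|_\rho$.

Let $K$ be a **Mercer kernel** on $X$, always normalized so that $K(x,x)\le1$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$. The **integral operator**
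$$L_Kf=\int_X f(x)K_x\,d\rho_X(x)$$
is positive with trace at most one, both on $L^2_{\rho_X}$ and on $\mathcal H_K$.

The Tikhonov scheme for $m$ independent examples is
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$
For $\frac12<r\le1$ and a suitable $\lambda$, Corollary 5 of [15] bounds $\|f_{\mathbf z,\lambda}-f_\rho\|_\rho$ by $m^{-r/(2r+1)}$ times a constant and a power of
$$S_r(\rho):=\|L_K^{-r}f_\rho\|_\rho^2=\int t^{-2r}\,d\nu(t).\tag{1.2}$$
Here $\nu$ is the spectral measure of $f_\rho$ for $L_K$ on $L^2_{\rho_X}$. It is carried by $[0,1]$ and has mass $\|f_\rho\|_\rho^2\le1$. Smale and Zhou single out (1.2) as the elusive part of their estimates. Both the function and the operator in it are unknown.

Our goal is to determine how far such a bound can be improved into one that is computed from the data. To this end we find how accurately $S_r$ can be estimated, and how accurately the **source condition** $S_r\le1$ can be tested.

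When the operator is known, these questions are classical. See [1], [8] for quadratic functionals and [2], [6] for tests of regularity. By [2], [3], [14], confidence balls that are valid for smoothness $s$ can adapt up to smoothness $2s$ and no further.

With an unknown operator, the closest works we know are [12], which estimates the variance explained by a linear model, and [10], which tests equality of two distributions against alternatives satisfying a source condition. The effect of an unknown design density on functionals of Hölder regression functions is studied in [13]. The norm $\|f\|_K$ is estimated from samples through superconvergence in [17]. We know of no earlier minimax rates for (1.2) with $r>0$, or for the source condition as a null hypothesis, when $\rho_X$ is unknown and arbitrary.

We show that the classical rates can still be attained when $s\ge\frac14$. For $s<\frac14$ they cannot, and we find the exponents that replace them.

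## 2. Main Results on the Source Condition

To isolate the role of the marginal, we allow unlabeled data. A **sample** consists of $n\ge m$ independent draws from $\rho$, with outputs revealed only for the first $m$. The model of [15] is $n=m$. Procedures may be randomized and may use $K$ and the exponents below. Put
$$\mathcal P_s=\{\rho:S_s(\rho)\le1\}.$$
These classes decrease as $s$ increases.

In the first theorem we also allow the capacity condition of [5],
$$\mathcal N(\lambda):=\operatorname{Tr}\big(L_K(L_K+\lambda I)^{-1}\big)\le A\lambda^{-\gamma},\qquad\forall\lambda>0,\tag{2.1}$$
where $0<\gamma\le1$ and $A\ge2$. It always holds when $\gamma=1$.

Unless stated otherwise, the positive constants $c,C,m_0$ depend only on $r,s,\gamma,A$ and, where present, the confidence parameter $\delta$. The **linear kernel** means $K(x,x')=x\cdot x'$ on a Euclidean unit ball whose dimension is large enough in terms of $m$ and $n$.

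**Theorem 1.** *Let $0\le r<s$ and $n\ge m\ge m_0$. Put*
$$\mathcal R=m^{-1/2}+m^{-4(s-r)/(4s+\gamma)}+n^{-2(s-r)}.\tag{2.2}$$
*Define the risk of an estimator $\widehat S$ as the supremum of $E|\widehat S-S_r(\rho)|$ over all $\rho\in\mathcal P_s$ satisfying (2.1).*

(a) *For every kernel, some estimator has risk at most $C\mathcal R$.*

(b) *If $r>0$, then for the linear kernel every estimator has risk at least $c\mathcal R$.*

(c) *If $r=0$ and $\gamma=1$, then (b) holds with $n$ replaced by $n\log n$ in (2.2).*

(d) *If $s\ge\frac12$, the lower bound $c\mathcal R$ holds for every kernel admitting a marginal that satisfies (2.1) and has eigenvalues $\mu_i\asymp i^{-1/\gamma}$. Here $c$ also depends on the kernel and that marginal.*

The first two terms of (2.2) are the classical ones. The third is the cost of not knowing $\rho_X$. For $r>0$ it already arises from noise-free data in the plane, so no capacity condition of the form (2.1) removes it.

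Next we assume only a weak source condition and ask whether a stronger one holds. We measure a violation by
$$d_r(\rho)=\inf\{\|f_\rho-L_K^rg\|_\rho:\ \|g\|_\rho\le2\}.$$

**Theorem 2.** *Let $0<s<r$, $0<\delta<1$ and $n\ge m\ge m_0$. With $V=\min\{n,m^{2/(4s+1)}\}$, put*
$$\varepsilon=\Big(\frac1{m\sqrt V}+\frac1{V^{1+2r}}\Big)^{\frac s{1+2s}},\qquad \varepsilon'=\Big(\frac1{m\sqrt V}+\frac1{(V\log V)^{1+2r}}\Big)^{\frac s{1+2s}}.$$

(a) *For every kernel there is a test that accepts each $\rho\in\mathcal P_r$, and rejects each $\rho\in\mathcal P_s$ with $d_r(\rho)\ge C\varepsilon$, with confidence $1-\delta$.*

(b) *For the linear kernel, the two worst case error probabilities of any test between $\mathcal P_r$ and $\{\rho\in\mathcal P_s:d_r(\rho)\ge c\varepsilon'\}$ add up to at least $0.9$.*

**Corollary 1.** *For $n=m$ and $0<s<r$, the minimax separation rate, in the worst case over kernels, is*
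$$\begin{cases}m^{-2s/(4s+1)},&\text{if }s\ge\frac14,\\[2pt] m^{-3s/(4s+2)},&\text{if }s<\frac14\le r,\\[2pt] m^{-s(1+2r)/(1+2s)}\ \text{ up to a logarithmic factor},&\text{if }r<\frac14.\end{cases}$$
*In each case the exponent is the smallest of the three.*

We now return to the opening question.

**Definition 1.** Let $0<s<r\le1$. The rate $m^{-r/(2r+1)}$ is **certifiable** over $\mathcal P_s$ if there are $C$ and $m_0$ with the following property. For every kernel and every $m\ge m_0$, one can compute from the sample a function $\widehat f$ and a number $\widehat e\in[0,\infty]$ such that
$$\operatorname{Prob}\{\|\widehat f-f_\rho\|_\rho\le\widehat e\}\ge0.9,\qquad\forall\rho\in\mathcal P_s,$$
$$\operatorname{Prob}\{\widehat e\le Cm^{-r/(2r+1)}\}\ge0.9,\qquad\forall\rho\in\mathcal P_r.$$

**Theorem 3.** *Let $0<s<r\le1$ and $n=m$. The rate $m^{-r/(2r+1)}$ is certifiable over $\mathcal P_s$ if and only if*
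$$s\ge\begin{cases}r/2,&\text{if }\frac12\le r\le1,\\ 2r/(2r+3),&\text{if }\frac14\le r\le\frac12,\\ r/(1+2r+4r^2),&\text{if }0<r\le\frac14.\end{cases}\tag{2.3}$$
*When it is, $\widehat f$ may be taken to be (1.1). If instead $n=m^2$, the condition becomes $s\ge r/2$ for all $r\le1$.*

**Remark.** Two logarithmic gaps remain open: the one in Theorem 1(c), and the one between the second terms of $\varepsilon$ and $\varepsilon'$. Neither affects Theorem 3, even when equality holds in (2.3).

## 3. Probability Estimates by Two Independent Gradient Runs

We never estimate $L_K$ itself. Instead we estimate, without bias, the mass of $\nu$ near a given spectral level $1/v$. Write $L=L_K$, and let $u\otimes u$ denote the operator $\langle\cdot,u\rangle_K\,u$.

Let $\ell=\lfloor n/4\rfloor\ge2$ and $p=m/(2n)$. Draw independent Bernoulli$(p)$ variables $\beta_1,\dots,\beta_{4\ell}$. Arrange the sample so that the positions with $\beta_k=1$ hold labeled examples, and put $Y_k=\beta_ky_k/p$.

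The arrangement is possible unless $\sum\beta_k>m$, which has probability at most $e^{-m/6}$. On that event our procedures return zero or accept. This adds at most $e^{-m/6}$ to their errors, so we may treat the pairs $(x_k,Y_k)$ as independent and identically distributed. They satisfy $E(Y|x)=f_\rho(x)$ and $E(Y^2|x)\le1/p$.

For $0<v\le\ell$, run online gradient descent (see [19]) with step $\eta=v/\ell$:
$$g_0=0,\qquad g_k=g_{k-1}+\eta\big(Y_k-g_{k-1}(x_k)\big)K_{x_k},\qquad k\le2\ell.$$
Put $G=g_{2\ell}-g_\ell$. Compute $G'$ in the same way from the other $2\ell$ pairs, and define
$$\widehat B(v)=\frac1v\langle G,G'\rangle_K.$$
This is a polynomial in $v$ vanishing at zero.

The mean of $g_k$ is $\bar g_k=(I-(I-\eta L)^k)f_\rho$. Since $\|Lh\|_K^2=\langle h,Lh\rangle_\rho$, we get
$$E\widehat B(v)=\frac1v\|EG\|_K^2=B(v):=\int\psi(vt)\,d\nu(t),$$
where $\psi(u)=u^{-1}(1-u/\ell)^{2\ell}\big(1-(1-u/\ell)^\ell\big)^2$ on $(0,\ell]$ and $\psi=0$ elsewhere. The last integral defines $B(v)$ for all $v>0$. Note that
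$$\psi(u)\le ue^{-2u}\quad(u\ge0),\qquad \psi(u)\ge u/64\quad(0\le u\le1).\tag{3.1}$$
Hence $c_r=\int_0^\infty u^{2r}\psi(u)\,du/u$ is bounded above and below uniformly in $\ell$, and
$$t^{-2r}=\frac1{c_r}\int_0^\infty v^{2r}\psi(vt)\,\frac{dv}v,\qquad t>0.\tag{3.2}$$

The functions $\bar g_k$ need not be uniformly bounded, although $f_\rho$ is. We control their effect by either of
$$D(v)=\int\min\{1,(vt)^{-1}\}\,d\nu,\qquad Q(v)=\int t^{-1/2}\min\{1,vt\}^2\,d\nu.$$

**Lemma 1.** *Let $\rho\in\mathcal P_s$ for some $s>0$, and let $0<v\le\ell$. Let $\alpha$ be either $vD(v)/n$ or $\sqrt v\,Q(v)/n$. Then, with an absolute constant $C$,*
$$\operatorname{Var}\widehat B(v)\le C\Big\{B(v)\Big(\frac1m+\alpha\Big)+\frac{\mathcal N(1/v)}{m^2}+\alpha^2\Big\}.$$

**Proof.** Fix $j\le2\ell$. Put
$$A_k=I-\eta K_{x_k}\otimes K_{x_k},\qquad \Pi_k=A_j\cdots A_{k+1},\qquad \xi_k=\Pi_kK_{x_k},$$
with $\Pi_j=I$. Each $A_k$ is a contraction, so $\|\xi_k\|_K\le1$. Let $\zeta_k$ be the vector $(Y_k-\bar g_{k-1}(x_k))K_{x_k}$ minus its mean. Then
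$$g_j-\bar g_j=\eta\sum_{k\le j}\Pi_k\zeta_k.$$
Two distinct terms are uncorrelated, as one sees by first integrating out the example with the smaller index.

Let $h_k$ be either $f_\rho-\bar g_{k-1}$ or $\bar g_{k-1}$. In both cases $E\big((Y-\bar g_{k-1}(x))^2\,|\,x\big)\le2/p+2h_k(x)^2$. Since $\Pi_k$ is independent of the $k$th example,
$$\operatorname{Cov}(g_j)\preceq\frac{2\eta}p\,E\Big(\eta\sum_k\xi_k\otimes\xi_k\Big)+2\eta\,ER,\qquad R:=\eta\sum_kh_k(x_k)^2\,\xi_k\otimes\xi_k.\tag{3.3}$$
As $\eta\le1$, we have $\eta K_{x_k}\otimes K_{x_k}\preceq I-A_k^2$. Hence $\eta\,\xi_k\otimes\xi_k\preceq\Pi_k\Pi_k^*-\Pi_{k-1}\Pi_{k-1}^*$, and summing gives
$$\eta\sum_k\xi_k\otimes\xi_k\preceq I-\Pi_0\Pi_0^*.\tag{3.4}$$
By Jensen's inequality, the mean of the right side is at most $I-(I-\eta L)^{2j}$.

We next bound the Hilbert–Schmidt norm of $R$. For $h_k=f_\rho-\bar g_{k-1}$ we use the trace:
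$$E\|R\|_{HS}\le\eta\sum_k\|(I-\eta L)^{k-1}f_\rho\|_\rho^2\le2vD(v).$$
For $h_k=\bar g_{k-1}$, write $R=T\operatorname{diag}(h_k(x_k)^2)\,T^*$, where $T:\mathbb R^j\to\mathcal H_K$ has columns $\sqrt\eta\,\xi_k$. By (3.4), $\|T\|\le1$. Therefore
$$\|R\|_{HS}^2\le\eta\sum_kh_k(x_k)^4.$$
The operators $L^{z/2}$ are contractions from $L^2$ to $L^2$ when $\operatorname{Re}z=0$. They are contractions from $L^2$ to $L^\infty$ when $\operatorname{Re}z=1$, because $K(x,x)\le1$. Stein's interpolation theorem [16], applied to finite rank truncations, gives $\|L^{1/4}h\|_{L^4}\le\|h\|_\rho$. Since $1-(1-\eta t)^k\le\min\{1,2vt\}$, it follows that $\|\bar g_k\|_{L^4}^2\le4Q(v)$. Thus
$$E\|R\|_{HS}\le4\sqrt{2v}\,Q(v).$$

Now let $\Sigma=\operatorname{Cov}(G)/v$. We have $\operatorname{Cov}(G)\preceq2\operatorname{Cov}(g_{2\ell})+2\operatorname{Cov}(g_\ell)$, and $\eta/v=1/\ell$. So (3.3) gives $\Sigma\preceq\Sigma_1+\Sigma_2$ with positive operators satisfying
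$$\Sigma_1=\frac Cm\big(I-(I-\eta L)^{4\ell}\big),\qquad\|\Sigma_2\|_{HS}\le C\alpha.$$
Here $\|\Sigma_1\|\le C/m$ and $\|\Sigma_1\|_{HS}^2\le C\mathcal N(1/v)/m^2$. Finally, independence of $G$ and $G'$ yields
$$\operatorname{Var}\widehat B(v)=\frac2v\langle EG,\Sigma\, EG\rangle_K+\|\Sigma\|_{HS}^2\le2B(v)\|\Sigma\|+\|\Sigma\|_{HS}^2.\qquad\blacksquare$$

Below, $\operatorname{sd}$ denotes standard deviation.

**Proof of Theorem 1(a).** Let $V_0=\frac18\min\{n,m^{2/(4s+\gamma)}\}$, so that $1\le V_0\le\ell$ for large $m$. The estimator is
$$\widehat S=\frac1{c_r}\int_0^{V_0}v^{2r}\widehat B(v)\,\frac{dv}v,$$
truncated to $[0,1]$. Truncation only reduces the error, so we ignore it.

By (3.1) and $S_s\le1$, we have $B(v)\le Cv^{-2s}$. So by (3.2) the bias is at most $CV_0^{-2(s-r)}$.

The standard deviation of $\widehat S$ is at most $C\int_0^{V_0}v^{2r}\operatorname{sd}\widehat B(v)\,dv/v$. Apply Lemma 1 with $\alpha=vD(v)/n$. For $v\le1$ we have $B(v)\le v$, $\alpha\le v/n$ and $\mathcal N(1/v)\le v$, so this range contributes at most $Cm^{-1/2}$. For $v\ge1$,
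$$\operatorname{sd}\widehat B(v)\le C\Big\{\frac{v^{-s}}{\sqrt m}+\frac{v^{\gamma/2}}m+\sqrt{B(v)\alpha}+\alpha\Big\}.\tag{3.5}$$
We treat these terms in turn, using $V_0^{2s+\gamma/2}\le m$.

The first contributes at most $Cm^{-1/2}$ if $s>2r$. Otherwise it contributes at most $Cm^{-1/2}V_0^{2r-s+\gamma/4}\le CV_0^{-2(s-r)}$. The second contributes at most $CV_0^{2r+\gamma/2}/m\le CV_0^{-2(s-r)}$.

If $s\ge\frac12$, then $\alpha\le S_{1/2}/n\le1/m$, and the last two terms of (3.5) are dominated by the first two. If $s<\frac12$, their sum is at most $2\sqrt{v/n}\,D(v)$, because $B\le D$. In that case $\int_0^\infty v^{2s}D(v)\,dv/v\le CS_s$, so they contribute at most
$$\frac C{\sqrt n}\max_{1\le v\le V_0}v^{1/2-2(s-r)}\le C\big(n^{-1/2}+V_0^{-2(s-r)}\big).$$
Every contribution is at most $C\mathcal R$. $\blacksquare$

For testing, we estimate a capped version of $S_r$ with small relative error.

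**Proof of Theorem 2(a).** Let $0<\tau\le\frac18$, to be fixed below, and set
$$V_0=\tau V,\qquad\Theta=V_0^{-2r}+\frac{\sqrt{V_0}}{\tau m},\qquad\Gamma(v)=\min\{v^{2r},1/\Theta\}.$$
Take $m$ so large that $m\ge1/\tau$ and $V_0\ge1$. The test rejects when
$$\widehat W:=\frac1{c_r}\int_0^{V_0}\Gamma(v)\widehat B(v)\,\frac{dv}v>2.$$
The mean of $\widehat W$ is $W=\int\Phi\,d\nu$, where $\Phi(t)=c_r^{-1}\int_0^{V_0}\Gamma(v)\psi(vt)\,dv/v$. Until $\tau$ is fixed, constants depend only on $r$.

Note that $\Theta^{-1/(2r)}\le V_0$. By (3.1) and (3.2), with $t_1=C_1\Theta^{1/(2r)}$ and $C_1$ large,
$$\Phi(t)\le t^{-2r}\quad\text{for all }t,\qquad\Phi(t)\ge\tfrac34t^{-2r}\quad\text{for }t\ge t_1.\tag{3.6}$$
Integrating only over $[v_0/2,v_0]$, where $v_0=\min\{V_0,1/t\}$, gives
$$\frac1{\Phi(t)}\le\begin{cases}C(t^{2r}+\Theta),&t\ge1/V_0,\\ C\Theta/(V_0t),&t\le1/V_0.\end{cases}\tag{3.7}$$
Since $V_0^{-2r}\le\Theta$, this implies
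$$Q(v)\le Q(V_0)\le CW\big(1+\Theta\sqrt{V_0}\big),\qquad v\le V_0.$$

Apply Lemma 1 with $\alpha=\sqrt v\,Q(v)/n$ and $\mathcal N(1/v)\le v$. The Cauchy–Schwarz inequality gives $\operatorname{sd}\widehat W\le C(\sqrt{Wb}+b)$, where
$$b=\int_0^{V_0}\Gamma(v)\Big(\frac{1+\sqrt v}m+\frac{\sqrt v\,Q(v)}n\Big)\frac{dv}v\le C\Big\{\frac1m+\frac{\sqrt{V_0}}{m\Theta}+W\Big(\frac{\sqrt{V_0}}{n\Theta}+\frac{V_0}n\Big)\Big\}\le C\tau(1+W).$$
Thus $\operatorname{sd}\widehat W\le C\sqrt\tau\,(1+W)$. By Chebyshev's inequality we can fix $\tau$ so that, with confidence $1-\delta$, the test accepts if $W\le1$ and rejects if $W\ge3$. By (3.6), $W\le1$ on $\mathcal P_r$.

It remains to show that $\rho\in\mathcal P_s$ and $W<3$ imply $d_r(\rho)<C\varepsilon$. By (3.6), the spectral component of $f_\rho$ on $\{t\ge t_1\}$ has the form $L^rg$ with $\|g\|_\rho\le2$. So for any $\lambda>0$, splitting at $\lambda$ and using (3.7),
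$$d_r(\rho)^2\le\nu\{t<t_1\}\le\lambda^{2s}+C\Theta\Big(1+\frac1{V\lambda}\Big).$$
Choose $\lambda^{1+2s}=\Theta/V$, so that $\lambda^s\le C\varepsilon$. Since $r>s$ and $V^{2s+1/2}\le m$, we have $\Theta\le CV^{-2s}$ and hence $V\lambda\le C$. The right side is therefore at most $C\lambda^{2s}$. $\blacksquare$

## 4. Distributions That the Sample Cannot Tell Apart

In this section outputs are $\pm1$ unless we say otherwise, so $\rho$ is determined by $\rho_X$ and $f_\rho$. The symbol $o(1)$ refers to $m\to\infty$, uniformly in $n$. We begin with a standard computation of Ingster; see [11].

**Lemma 2.** *Fix a marginal and orthonormal functions $\phi_1,\dots,\phi_N$. Suppose that $f_\omega=b\sum_i\omega_i\phi_i$ satisfies $|f_\omega|\le1$ for all $\omega\in\{\pm1\}^N$. Then the $\chi^2$ divergence of the sample law with uniformly random $\omega$ from the sample law with $f_\rho=0$ is at most $\exp(m^2Nb^4/2)-1$.*

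**Proof.** With independent $\omega$ and $\omega'$, one plus the divergence equals $E(1+b^2\,\omega\cdot\omega')^m$. The base is nonnegative, so this is at most $(\cosh mb^2)^N\le\exp(m^2Nb^4/2)$. $\blacksquare$

For the linear kernel, call $\rho$ **diagonal** if $\rho_X$ is carried by the coordinate vectors $e_i$. Put $q_i=\rho_X(\{e_i\})$ and $h_i=f_\rho(e_i)$. Then $L$ acts as multiplication by $q_i$, and
$$S_r(\rho)=\sum_{q_i>0}q_i^{1-2r}h_i^2.$$

**Proposition 1.** *Let $0<s<r$ and $m\ge m_0$. Let $\lambda$ be $\lambda_1=m^{-2/(4s+1)}$ or, when $n\le m^{2/(4s+1)}$, one of*
$$\lambda_2=(m\sqrt n)^{-1/(1+2s)},\qquad\lambda_3=(n\log n)^{-(1+2r)/(1+2s)}.$$
*There are random diagonal distributions $\rho^0,\rho^1$ and a number $a\in(0,1]$ with $m\lambda a^2=o(1)$ such that:*

(1) *The two resulting laws of the sample are within total variation distance $0.01$.*

(2) *With probability at least $0.99$, $\rho^0\in\mathcal P_r$.*

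(3) *For $\rho^1$, given all pairs $(q_i,|h_i|)$, the signs of the nonzero $h_i$ are independent and uniform.*

(4) *With probability at least $0.99$, $\rho^1\in\mathcal P_s$ and there is an index set $J$, determined by those pairs, on which $|h_i|=a$ and $q_i$ has a common value $q\le\lambda$, with*
$$|J|\,q\,a^2\ge c\lambda^{2s},\qquad|J|\ge c\lambda^{-1/2}.$$

Before the proof we indicate where the ideas come from. For $\lambda_2$, heavier atoms without signal mask the repeated visits to light atoms. This device is from closeness testing of discrete distributions [7]. For $\lambda_3$, heavier atoms carry a signal that the null hypothesis permits, and this signal imitates the one on the light atoms. There we adapt Chebyshev moment matching [18]; see also [4] for its use in tolerant testing.

**Proof.** Let $c_0>0$ be a sufficiently small constant.

*The case $\lambda=\lambda_1$.* Take the uniform marginal on $N=\lceil1/\lambda\rceil$ atoms and $a=c_0\lambda^s$. Let $h=0$ for $\rho^0$. For $\rho^1$, let the $h_i=\pm a$ be independent and uniform, and let $J$ contain all atoms.

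Then $S_s(\rho^1)=a^2N^{2s}\le1$ and $m\lambda a^2\le\sqrt\lambda$. Lemma 2 applies with $b^2=a^2/N$, and $m^2Nb^4\le c_0^4$. This gives (1)–(4).

*A common construction for the other cases.* Now $m\le n\le m^{2/(4s+1)}$, so $s\le\frac14$. Let $\pi_0,\pi_1$ be finitely supported measures on $(0,\infty)\times[-1,1]$, and let $N$ be an integer exceeding their masses. For $\iota\in\{0,1\}$, draw pairs $(u_i,h_i)$, $1\le i\le N$, independently from $\pi_\iota/N$, with the missing mass placed at $(0,0)$. Add $(u_0,h_0)=(2n,0)$, and define $\rho^\iota$ by
$$q_i=u_i/U,\qquad U=\sum_{i=0}^Nu_i\ge2n.$$

Consider the experiment in which $e_i$ is observed a Poisson$(u_i)$ number of times, and each output is revealed independently with probability $m/n$. With probability $1-o(1)$ it yields at least $n$ points, at least $m$ of them labeled. Random ordering and discarding then produce a sample from $\rho^\iota$.

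Let $P_\iota$ be the law of the record at one atom $i\ge1$. The record consists of the number $j$ of visits and the list of revealed outputs. The records at different atoms are independent, so the distance in (1) is at most
$$\operatorname{TV}(P_0^N,P_1^N)+o(1).$$
Put $w=n\lambda$ and $\mathsf s_a=\frac12(\delta_a+\delta_{-a})$. Let $\mathsf Q_j$ be the law of the revealed outputs after $j$ visits to an atom with $h_i=0$. In both remaining cases we take $J=\{i:u_i=w,\ h_i\ne0\}$.

*The case $\lambda=\lambda_2$.* Here $w\le1$. Take $a=c_0\lambda^s$, so that $m\lambda a^2\le n^{-1/2}$, and
$$\pi_0=n\,\delta_1\otimes\delta_0+\lambda^{-1}\delta_w\otimes\delta_0,\qquad\pi_1=n\,\delta_1\otimes\delta_0+\lambda^{-1}\delta_w\otimes\mathsf s_a.$$
Then $f_{\rho^0}=0$, which gives (2). By Chebyshev's inequality, $U\le5n$ and $|J|\ge1/(2\lambda)$ with probability $1-o(1)$. On this event $\lambda/5\le q\le\lambda/2$ and $S_s(\rho^1)\le a^2q^{-2s}\le1$. This gives (4).

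On records with $j$ visits,
$$P_0\ge\frac nN\,\frac{e^{-1}}{j!}\,\mathsf Q_j,\qquad P_1-P_0=\frac n{Nw}\,\frac{e^{-w}w^j}{j!}\,\Lambda\,\mathsf Q_j.$$
Here $\Lambda=\sum_Ia^{|I|}\prod_{i\in I}y_i$, summed over the nonempty sets $I$ of revealed outputs with $|I|$ even. By orthogonality,
$$E_{\mathsf Q_j}\Lambda^2=\sum_{i\ge2,\ i\text{ even}}\binom ji\Big(\frac{ma^2}n\Big)^i\le2^j\Big(\frac{ma^2}n\Big)^2,$$
and the sum vanishes for $j\le1$. Hence
$$N\chi^2(P_1,P_0)\le en\Big(\frac{ma^2}n\Big)^2\sum_{j\ge2}\frac{2^jw^{2j-2}}{j!}\le e^3nm^2\lambda^2a^4=e^3c_0^4.$$
So $\chi^2(P_1^N,P_0^N)\le\exp(e^3c_0^4)-1$, and (1) follows.

*The case $\lambda=\lambda_3$.* Take $a=1$ and
$$k=\lceil2\log n\rceil,\qquad u_-=\frac1{20k},\qquad u_+=\frac k{20}.$$
For large $m$ we have $w<u_-$. In particular $m\lambda=o(1)$.

Let $T$ be the Chebyshev polynomial of degree $k$ on $[u_-,u_+]$, with extremal points $t_0,\dots,t_k$. Let $l_i$ be the Lagrange basis polynomials for these points. The signed measure
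$$\Delta=\delta_w-\sum_il_i(w)\,\delta_{t_i}$$
annihilates all polynomials of degree at most $k$. The numbers $l_i(w)$ alternate in sign, so
$$\sum_i|l_i(w)|=|T(w)|\le|T(0)|\le\Big(\frac{k+1}{k-1}\Big)^k\le9.$$
Write $\Delta=\Delta_+-\Delta_-$ for the Jordan decomposition. With $\theta=c_0n^2\lambda^{1+2s}\le n$, define
$$\pi_1=\theta u^{-2}\,(\Delta_+\otimes\mathsf s_1+\Delta_-\otimes\delta_0),\qquad\pi_0=\theta u^{-2}\,(\Delta_-\otimes\mathsf s_1+\Delta_+\otimes\delta_0).$$

Their difference is $\theta u^{-2}\Delta\otimes(\mathsf s_1-\delta_0)$. After at most one visit, $\mathsf s_1$ and $\delta_0$ give the same law of the revealed outputs. Expanding $e^{-u}$ and dropping the powers that $\Delta$ annihilates, we obtain
$$N\operatorname{TV}(P_0,P_1)\le\theta\sum_{j\ge2}\frac1{j!}\Big|\int e^{-u}u^{j-2}\,d\Delta\Big|\le10\,\theta\sum_{i>k}\frac{(2u_+)^i}{i!}\le10\,\theta e^{-k}\le\frac{10}n.$$
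This proves (1).

For both measures, $E(U-2n)\le10\theta/w=o(n)$. So $U\le5n$ with probability $1-o(1)$. Also for both measures,
$$E\sum_{h_i\ne0}u_i^{1-2s}\le10\,\theta w^{-1-2s}=10c_0n^{1-2s}.\tag{4.1}$$
Under $\pi_0$, $h_i\ne0$ forces $u_i\ge u_-$. Therefore
$$E\sum_{h_i\ne0}u_i^{1-2r}\le9\,\theta u_-^{-1-2r}\le Cc_0n^{1-2r}.$$
By Markov's inequality, each of the events $S_s(\rho^1)\le1$ and $S_r(\rho^0)\le1$ has probability at least $1-Cc_0-o(1)$.

Finally, under $\pi_1$ the number $|J|$ is binomial with mean $\theta/w^2=c_0\lambda^{2s-1}\ge c_0\lambda^{-1/2}$. With probability $1-o(1)$ it is at least half its mean and $q\ge\lambda/5$. Then
$$|J|\,q\ge c_0\lambda^{2s}/10.\tag{4.2}$$
This proves (2) and (4). Property (3) holds by construction in all three cases. $\blacksquare$

**Proof of Theorem 2(b).** One of the available values of $\lambda$ satisfies $\lambda^s\ge c\varepsilon'$. It is $\lambda_1$ if $V=m^{2/(4s+1)}$, and $\max\{\lambda_2,\lambda_3\}$ otherwise. On the event in (4), restricting functions to the atoms in $J$ gives
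$$d_r(\rho^1)\ge a\sqrt{|J|q}-2q^r\ge c\lambda^s$$
for large $m$, since $r>s$. By (1), (2) and (4), the two error probabilities add up to at least $0.97$. $\blacksquare$

**Proof of Theorem 1(b)–(d).** We use Le Cam's principle in the following form. Suppose two random distributions give sample laws within total variation distance $\frac12$. Suppose each, with probability at least $0.98$, lies in the class and has $S_r$ on its own side of a fixed interval. Then the risk is at least a constant times the length of that interval.

*The term $m^{-1/2}$.* Let $\rho_X$ be concentrated at a unit vector, and compare $f_\rho=\frac14$ with $f_\rho=\frac14+c/\sqrt m$.

*The second term of (2.2).* Put $\lambda=m^{-2/(4s+\gamma)}$ and $N=\lfloor\lambda^{-\gamma}\rfloor$. Let $\rho_X$ be uniform on the points $\sqrt{N\lambda}\,e_i$, $i\le N$. Then $L=\lambda I$ on $L^2_{\rho_X}$, and (2.1) holds.

Compare $f_\rho=0$ with independent uniform values $\pm c_0\lambda^s$. The latter have $S_s=c_0^2$ and $S_r=c_0^2\lambda^{2(s-r)}$. Lemma 2 applies with $m^2Nb^4\le2c_0^4$.

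*The third term, for $r>0$.* Put $\lambda=c_1/n$ with $c_1\le\frac12$. In the plane, take $x_0=(\sqrt\lambda,0)$ and $x_1=(1,1)/\sqrt2$, with noise-free outputs $c_0\lambda^s$ and $0$ respectively. Let $\rho^0_X=\delta_{x_0}$, and let $\rho_X^1$ have weights proportional to $1$ and $\lambda$ at $x_0$ and $x_1$.

The sample laws are within distance $n\lambda\le\frac12$. Both operators have rank at most two, so (2.1) holds. In the basis of normalized indicators, the operator for $\rho^1$ is
$$\frac\lambda{1+\lambda}\begin{pmatrix}1&2^{-1/2}\\2^{-1/2}&1\end{pmatrix}.$$
Consequently
$$S_r(\rho^0)=c_0^2\lambda^{2(s-r)},\qquad S_r(\rho^1)=c_0^2\lambda^{2(s-r)}(1+\lambda)^{2r-1}\kappa_r,$$
where
$$\kappa_r=\tfrac12\big\{(1+2^{-1/2})^{-2r}+(1-2^{-1/2})^{-2r}\big\}>1$$
by strict convexity. The same formulas with $s$ in place of $r$ show that both distributions lie in $\mathcal P_s$ for small $c_0$. Choosing $1+c_1<\kappa_r$ gives a gap of order $n^{-2(s-r)}$. This proves (b).

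*Part (c).* The first two arguments also cover $r=0$. The remaining term matters only when $n\log n\le m^{2/(4s+1)}$. Use the third construction in Proposition 1, now with $\lambda=10^{-5}u_-/n$.

The proofs of (1), (4.1) and (4.2) are unchanged. So both distributions lie in $\mathcal P_s$ with probability at least $0.99$, and $S_0(\rho^1)\ge c_0\lambda^{2s}/10$ with probability $1-o(1)$. On the other hand,
$$ES_0(\rho^0)\le\frac{9\theta}{2nu_-}\le5\cdot10^{-5}c_0\lambda^{2s}.$$
Hence $S_0(\rho^0)\le c_0\lambda^{2s}/20$ with probability at least $0.999$. The gap has order $(n\log n)^{-2s}$.

*Part (d).* For $s\ge\frac12$, the third term of (2.2) is smaller than the second. Also $S_s\le1$ implies $|f_\rho|\le1$. Let $\phi_i$ be the eigenfunctions for the given marginal.

Comparing $\frac14\mu_1^s\phi_1$ with $(\frac14+c/\sqrt m)\mu_1^s\phi_1$ gives the first term. For the second, apply Lemma 2 to $\phi_{N+1},\dots,\phi_{2N}$, with $N=\lceil m^{2\gamma/(4s+\gamma)}\rceil$ and $Nb^2=c_0\mu_{2N}^{2s}$. Then
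$$S_s\le c_0,\qquad m^2Nb^4\le Cc_0^2,\qquad S_r\ge c_0\mu_{2N}^{2s}\mu_N^{-2r}\ge c\,m^{-4(s-r)/(4s+\gamma)}.\qquad\blacksquare$$

## 5. Application to Error Bounds Computed from the Sample

A test can only confirm that $d_r(\rho)$ is small. The next lemma shows that this is enough for the scheme (1.1).

**Lemma 3.** *Let $0<r\le1$, $\lambda=m^{-1/(2r+1)}$ and $m\ge m_0$. For every $\rho$, with confidence $0.95$,*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho\le C\big(d_r(\rho)+\lambda^r\big).$$

**Proof.** Note that $(m\lambda)^{-1/2}=\lambda^r$.

Let $r>\frac12$ and $f_\lambda=(L+\lambda I)^{-1}Lf_\rho$. Theorem 5 of [15] gives
$$\|f_{\mathbf z,\lambda}-f_\lambda\|_\rho\le\frac{12\log(4/\delta)}{\sqrt{m\lambda}}$$
with confidence $1-\delta$, provided $\lambda\ge8\log(4/\delta)/\sqrt m$. For $\delta=0.05$ the proviso holds when $m$ is large. The spectral theorem gives $\|f_\lambda-f_\rho\|_\rho\le d_r(\rho)+2\lambda^r$, and the claim follows.

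For $r\le\frac12$ we use the leave-one-out argument of Zhang [20]. Add an independent example $(x_0,y_0)$, and let $f_+$ minimize $\sum_{i=0}^m(f(x_i)-y_i)^2+m\lambda\|f\|_K^2$. The Sherman–Morrison formula gives
$$|y_0-f_{\mathbf z,\lambda}(x_0)|\le\Big(1+\frac1{m\lambda}\Big)|y_0-f_+(x_0)|.$$
By exchangeability and the minimality of $f_+$,
$$E(y_0-f_+(x_0))^2\le\inf_{f\in\mathcal H_K}\big\{E(y-f(x))^2+\lambda\|f\|_K^2\big\}\le1.$$
Subtracting $E(y-f_\rho(x))^2$, we obtain
$$E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le\int\frac\lambda{t+\lambda}\,d\nu+\frac3{m\lambda}\le\big(d_r(\rho)+2\lambda^r\big)^2+3\lambda^{2r}.$$
Markov's inequality completes the proof. $\blacksquare$

**Proof of Theorem 3.** For $n=m$ we have $\varepsilon\asymp m^{-\vartheta}$, where
$$\vartheta=\min\Big\{\frac{2s}{4s+1},\ \frac{3s}{4s+2},\ \frac{s(1+2r)}{1+2s}\Big\}.$$
These three numbers are at least $r/(2r+1)$ exactly when $s$ is at least $r/2$, $2r/(2r+3)$ and $r/(1+2r+4r^2)$, respectively. The largest of the latter three is the right side of (2.3). For $n=m^2$ we have $\varepsilon\asymp m^{-\vartheta}$ with $\vartheta=2s/(4s+1)$. So in both cases we must show that the rate is certifiable if and only if $\vartheta\ge r/(2r+1)$.

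*Sufficiency.* Suppose $\vartheta\ge r/(2r+1)$. Take $\widehat f$ from Lemma 3 and run the test of Theorem 2(a) with $\delta=0.05$. Report $\widehat e=C'm^{-r/(2r+1)}$ if it accepts, and $\widehat e=\infty$ otherwise.

On $\mathcal P_r$ the test accepts with confidence $0.95$. Now let $\rho\in\mathcal P_s$. If $d_r(\rho)\ge C\varepsilon$, then $\widehat e=\infty$ with confidence $0.95$. If not, Lemma 3 shows that the reported bound is valid with confidence $0.95$, once $C'$ is large enough.

*Necessity.* Suppose $\vartheta<r/(2r+1)$, and let $(\widehat f,\widehat e)$ satisfy Definition 1 for the linear kernel. Choose $\lambda$ in Proposition 1 with $\lambda^s\ge c\varepsilon'$. Then $m^{-r/(2r+1)}=o(\lambda^s)$.

By (1) and (2), $\widehat e\le Cm^{-r/(2r+1)}$ with probability at least $0.88$ under $\rho^1$. By (4), the reported bound is valid with probability at least $0.89$. Hence, under $\rho^1$,
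$$\operatorname{Prob}\big\{\|\widehat f-f_{\rho^1}\|_{\rho^1}\le Cm^{-r/(2r+1)}\big\}\ge0.77.\tag{5.1}$$

Condition on the pairs $(q_i,|h_i|)$, within the event in (4), and on the signs outside $J$. Comparing with the distribution that has $h=0$ on $J$ shows that the mutual information between the signs on $J$ and the sample is at most $m|J|qa^2$. A Hamming ball of radius $|J|/4$ contains a fraction at most $e^{-|J|/8}$ of all sign vectors. By Fano's inequality for approximate recovery [9], the probability that $\widehat f$ gets at most $|J|/4$ of these signs wrong is at most
$$\frac{m|J|qa^2+\log2}{|J|/8}=o(1).$$
So with probability at least $0.99-o(1)$,
$$\|\widehat f-f_{\rho^1}\|_{\rho^1}^2\ge\tfrac14|J|qa^2\ge c\lambda^{2s}.$$
For large $m$ this contradicts (5.1). $\blacksquare$

**Examples.** Let $\gamma=1$, and let $n=m$ unless stated otherwise. Optimality refers to the worst case over kernels.

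(1) *The RKHS norm.* If $\rho\in\mathcal P_1$, Corollary 2 of [15] shows that $\|f_{\mathbf z,\lambda}\|_K^2$ estimates $\|f_\rho\|_K^2=S_{1/2}$ at the rate $m^{-1/6}$. By Theorem 1 the optimal rate is $m^{-2/5}$. The rate $m^{-1/2}$ is attainable over $\mathcal P_s$ exactly when $s\ge\frac54$.

(2) *The variance.* The bounds in Section 4 of [15] involve $\sigma_\rho^2=Ey^2-S_0$. Our lower bounds for $S_0$ have $y^2=1$, so they apply to $\sigma_\rho^2$. It can be estimated at the rate $m^{-1/2}$ over $\mathcal P_s$ exactly when $s\ge\frac14$. For smaller $s$ the optimal exponent is $2s$. With $n=m^2$ inputs it rises to $4s/(4s+1)$.

(3) *Checking the model.* Take $r=\frac12$, so the null hypothesis is that $f_\rho$ lies in the unit ball of $\mathcal H_K$. Over $\mathcal P_{1/8}$, the smallest detectable violation has order $m^{-3/20}$. With $n=m^2$ inputs it has order $m^{-1/6}$.
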